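\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eye}{\mathbb{I}}
\newcommand{\HO}{\mathbb{H}_0}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fH}{\mathfrak{H}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\qmm}{\rho_{\mathrm{mm}}}
\newcommand{\hs}[1]{\|#1\|_{\mathrm{HS}}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
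\newcommand{\tn}[1]{\|#1\|_{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vout}[1]{|#1\rangle\!\rangle\langle\!\langle #1|}
\newcommand{\YES}{\texttt{YES}}
\newcommand{\NO}{\texttt{NO}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Tight bounds for quantum state testing\\ under arbitrary measurement restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many copies of a $d$-dimensional state $\rho$ are needed to decide whether $\rho=\rho_0$ or $\tn{\rho-\rho_0}>\eps$ when each copy is measured non-adaptively by a POVM from a prescribed family. Liu and Acharya gave lower bounds for every family through its measurement information channels, but these can be loose by a power of $d$. We show that the same channels determine the copy complexity. For every family, every full-rank $\rho_0$ and every $\eps\le\lambda_{\min}(\rho_0)/48$, we give formulas that are tight up to constants for fixed schemes and up to $O(\log^2 d)$ for randomized schemes. For mixedness testing, no formula in terms of these channels is tight for all families in a larger range of $\eps$. For Pauli-invariant families, the fixed formula becomes the Hilbert--Schmidt norm of an inverse channel, and it extends to constant $\eps$ under a rank condition.

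We also close two gaps for $N$-qubit mixedness testing, for all $\eps$ below a constant. Fixed single-qubit measurements need $\Theta(\sqrt{28}^{\,N}/\eps^2)$ copies, where the best known bounds had bases $\sqrt{27}$ and $\sqrt{30}$. Randomized Pauli observables need $\Theta(N^24^N/\eps^2)$ copies, which was known only up to $\mathrm{poly}(N)$ factors.
\end{abstract}

\tableofcontents

\section{Introduction}

In quantum state certification~\cite{OW15,BOW19}, a tester receives $n$ copies of an unknown state $\rho\in\mathbb{C}^{d\times d}$ and the description of a target $\rho_0$. It must tell $\rho=\rho_0$ from $\tn{\rho-\rho_0}>\eps$. The least $n$ for which this is possible is the \emph{copy complexity}. The case $\rho_0=\qmm:=\eye/d$ is known as \emph{mixedness testing}.

The answer depends on what the measurement device can do. Liu and Acharya~\cite{LA24a} modeled a device as an arbitrary family $\fM$ of single-copy measurements. They attached to each measurement a \emph{measurement information channel} (MIC), and bounded the copy complexity from below using the largest norm of a MIC in the family. Their bounds are tight for the family of all $k$-outcome measurements. However, they are the same for single-qubit measurements as for unrestricted ones, although the former are exponentially weaker in the number of qubits~\cite{ADLY26}. Matching algorithms have so far been found one family at a time. We therefore ask,
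\begin{center}
\fbox{Can the copy complexity of an arbitrary measurement family be read off from its MICs?}
\end{center}
We show that it can for $\eps=O(1/d)$, and that in general it cannot for larger $\eps$. For symmetric families we go beyond this range, which settles two concrete cases.

\subsection{Problem setup}

\subsubsection{Measurement schemes}
A POVM $\cM=\{M_x\}_x$ is a finite collection of nonzero p.s.d.\ matrices that sum to $\eye$. On the state $\rho$ it outputs $x$ with probability $\Tr[M_x\rho]$. We call $\rho$ \emph{far} if $\tn{\rho-\rho_0}>\eps$. A tester applies $\cM_i\in\fM$ to the $i$th copy. It must output \YES{} on $\rho_0$ and \NO{} on every far state, each with probability at least $2/3$.
\begin{description}
\item[Fixed.] The list $\cM_1,\dots,\cM_n$ is deterministic. The copy complexity is denoted $n_F$.
\item[Randomized.] The list is a function of a random seed that the tester knows, and does not depend on the outcomes. The copy complexity is denoted $n_R$.
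\end{description}
Unless stated otherwise, $d\ge2$ and the least eigenvalue $\lambda$ of $\rho_0$ is positive. The letter $c$ denotes a sufficiently small positive universal constant, and asymptotic notation hides only universal constants. Whenever Pauli operators appear, $d=2^N$ and $P$ ranges over the $d^2-1$ non-identity Pauli operators.

\subsubsection{The measurement information channel}
Let $\HO$ be the real space of trace-zero Hermitian matrices with inner product $\ip AB=\Tr[AB]$. Its dimension is $D=d^2-1$.

\begin{definition}\label{def:mic}
The MIC of $\cM$ at $\rho_0$ is the p.s.d.\ operator $\cH_\cM$ on $\HO$ given by
\[
\ip{A}{\cH_\cM B}=\frac1d\sum_x\frac{\Tr[M_xA]\Tr[M_xB]}{\Tr[M_x\rho_0]}.
\]
The convex hull of $\{\cH_\cM:\cM\in\fM\}$ is denoted $\fH$. The \emph{average MIC} of a list $\cM_1,\dots,\cM_n$ is $\frac1n\sum_i\cH_{\cM_i}\in\fH$.
\end{definition}
For $\rho_0=\qmm$ this is the channel of~\cite{LA24a} with its trivial eigenvector $\eye$ removed. In general, $d\,\cH_\cM$ is the Fisher information of $\cM$ at $\rho_0$.

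\subsection{Prior results}
For mixedness testing with $d\ge16$ and $\eps\le1/200$, \cite[Theorem 2.2]{LA24a} gives
\begin{equation}\label{eq:LA}
n_R=\Omega\Big(\frac{d^2}{\eps^2\sup_{\cM}\hs{\cH_\cM}}\Big),\qquad
n_F=\Omega\Big(\frac{d^3}{\eps^2\sup_{\cM}\tn{\cH_\cM}}\Big),
\end{equation}
where the norms also count the trivial eigenvalue. Both bounds are attained by $k$-outcome measurements. For $k\ge d$ they give the unrestricted rates $d^{3/2}/\eps^2$~\cite{BCL20} and $d^2/\eps^2$~\cite{LA24b}.

Acharya, Dharmavarapu, Liu and Yu~\cite{ADLY26} extended the framework to adaptive schemes. They proved that single-qubit measurements have complexity $\tilde\Theta(\sqrt{10}^{\,N}/\eps^2)$ with randomness or adaptivity. For fixed Pauli basis measurements they obtained $\Omega(\sqrt{27}^{\,N}/\eps^2)$ and $O(\sqrt{30}^{\,N}/\eps^2)$, which leaves an exponential gap.

For randomized Pauli observables, that is, the two-outcome POVMs $\{(\eye\pm P)/2\}$, Yu~\cite{Yu23} proved $\Omega(4^N/\eps^2)$ and $O(N^44^N/\eps^2)$. The arXiv version notes that $N^4$ can be lowered to $N^{3+\mu}$ for any $\mu>0$. This is the one concrete entry of \cite[Table 1]{LA24a} that is not tight.

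\subsection{New results}

\paragraph{Arbitrary families.}
For a full-rank state $\tau$ with eigenvalues $\tau_i$, define the \emph{Bures weight} $\cB_\tau$ on $\HO$ by
\[
\ip{A}{\cB_\tau A}=\frac1d\sum_{i,j}\frac{2|A_{ij}|^2}{\tau_i+\tau_j},
\]
with entries taken in an eigenbasis of $\tau$. It is the identity when $\tau=\qmm$. For p.s.d.\ operators $\Sigma,\cH$ on $\HO$, put
\[
\nu(\Sigma)=\inf_\tau\Tr[\cB_\tau\Sigma],\qquad
|\Sigma|_\cH=\hs{\cH^{1/2}\Sigma\cH^{1/2}}=\hs{\Sigma^{1/2}\cH\Sigma^{1/2}}.
\]
The quantities that replace the norms in~\eqref{eq:LA} are
\[
\sF=\inf_{\cH\in\fH,\ \cH\succ0}\ \inf_\tau\ \hs{\cH^{-1/2}\cB_\tau\cH^{-1/2}},
\qquad
\sR=\sup_{\Sigma\succeq0,\ \Sigma\ne0}\ \frac{\nu(\Sigma)}{\sup_{\cM\in\fM}|\Sigma|_{\cH_\cM}}.
\]
Both are infinite if $\fH$ has no invertible element. Neither depends on $\eps$.

\begin{theorem}\label{thm:main}
For every family $\fM$, every full-rank $\rho_0$ and every $\eps\le\lambda/48$,
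\[
n_F=\Theta\Big(\frac{\sF}{\eps^2}\Big),\qquad
\Omega\Big(\frac{\sR}{\eps^2}\Big)\le n_R\le O\Big(\frac{\sR\log^2d}{\eps^2}\Big).
\]
\end{theorem}
Up to constants, $\sF/\eps^2$ and $\sR/\eps^2$ are at least the bounds in~\eqref{eq:LA} (Lemma~\ref{lem:compare}). For mixedness testing the range is $\eps\le1/(48d)$. It cannot be enlarged by more than a constant factor in any constant-factor characterization by MICs.

\begin{proposition}\label{prop:range}
Let $\rho_0=\qmm$ and $\eps\le1/2$. There are families $\fM_1,\fM_2$ with the same set of MICs such that $n_R(\fM_1)=\Omega(d\eps)\cdot n_F(\fM_2)$ and $n_F(\fM_2)<\infty$.
\end{proposition}
Since $n_R\le n_F$, this separates the two families for both kinds of scheme.

\paragraph{Fixed measurements at constant accuracy.}
Call $\fM$ \emph{Pauli-invariant} if it contains $\{PM_xP\}_x$, for every $P$, whenever it contains $\{M_x\}_x$. This holds for any device that can apply single-qubit Pauli gates before measuring. Call $\fM$ \emph{closed under mixtures} if it contains $\{w_iM^{(i)}_x\}_{i,x}$ for all $\cM^{(i)}\in\fM$ and all finite probability vectors $w$. This amounts to allowing a private coin for each copy.

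\begin{theorem}\label{thm:invariant}
Let $\rho_0=\qmm$ and let $\fM$ be Pauli-invariant with $\sF<\infty$. Let $\cH_*$ minimize $\hs{\cH^{-1}}$ over the closure of $\fH$, and let $r=\hs{\cH_*^{-1}}^2/\op{\cH_*^{-1}}^2$. Then
\[
n_F=\Theta\Big(\frac{\hs{\cH_*^{-1}}}{\eps^2}\Big)
\qquad\text{for all }\eps\le c\min\Big\{1,\sqrt{\frac{r}{dN^3}}\Big\}.
\]
If $\fM$ is closed under mixtures, this also holds for all $\eps\le c/\sqrt N$, whatever $r$ is.
\end{theorem}
The stable rank $r$ lies between $1$ and $d^2-1$, and $r\ge dN^3$ suffices for constant $\eps$. This covers local measurements.

\begin{theorem}\label{thm:local}
For $\eps\le c$, mixedness testing with fixed Pauli basis measurements, or with arbitrary fixed single-qubit measurements, has copy complexity
\[
n_F=\Theta\big(\sqrt{28}^{\,N}/\eps^2\big).
\]
More generally, split the qubits into $\ell$ blocks of dimension $q$ each, and allow all POVMs whose elements are tensor products across the blocks. Then $n_F=\Theta(\alpha^{\ell/2}/\eps^2)$, where $\alpha=1+(q-1)(q+1)^3$.
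\end{theorem}
This improves both fixed-scheme bounds of~\cite{ADLY26} by exponential factors. The case $\ell=1$ is the rate $d^2/\eps^2$ of~\cite{LA24b}.

\paragraph{Randomized Pauli observables.}
\begin{theorem}\label{thm:observables}
For $\eps\le c$, mixedness testing with randomized Pauli observables has copy complexity $n_R=\Theta(N^24^N/\eps^2)$. The upper bound holds for every target $\rho_0$, of any rank.
\end{theorem}
General two-outcome measurements need only $\Theta(4^N/\eps^2)$ copies~\cite{LA24a}. So Pauli observables are suboptimal among randomized two-outcome schemes, although they are optimal among fixed ones. The theorem also shows that the factor $\log^2d$ in Theorem~\ref{thm:main} is attained (Section~\ref{sec:remarks}). Table~\ref{tab} compares the old and new bounds.

\begin{table}[t]
\centering
\def\arraystretch{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
Scheme and family & Prior lower bound & Prior upper bound & This work\\\hline
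Fixed, arbitrary$^\dagger$ & $d^3/\sup\tn{\cH_\cM}$ & -- & $\sF$\\\hline
Randomized, arbitrary$^\dagger$ & $d^2/\sup\hs{\cH_\cM}$ & -- & $\sR$ to $\sR\log^2d$\\\hline
Fixed, Pauli bases & $\sqrt{27}^{\,N}$ & $\sqrt{30}^{\,N}$ & $\sqrt{28}^{\,N}$\\\hline
Randomized, Pauli observables & $4^N$ & $N^{3+\mu}4^N$ & $N^24^N$\\\hline
\end{tabular}
\caption{Bounds on $\eps^2n$ for mixedness testing, up to constants. $\dagger$: the new bounds are for $\eps\le1/(48d)$.}
\label{tab}
\end{table}

\subsection{Related work}

\paragraph{Quantum state inference}
The dependence of certification on $\rho_0$ was studied for unrestricted single-copy measurements in~\cite{CLO22,CHLL22}. Lower bounds in the style of~\cite{LA24a} have been developed for limited entanglement~\cite{WC26} and limited quantum communication~\cite{CDSW26}. Chen, Gong and Zhou~\cite{CGZ26} use Fisher information to characterize shadow tomography at high precision. Theorem~\ref{thm:main} is a result of a similar kind for testing with a prescribed family.

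\paragraph{Classical testing and experimental design}
Our lower bounds use the chi-square method of Ingster and Suslina~\cite{IS03}, with the max-min and min-max distinction of~\cite{ACT20}. Minimizing $\Tr[\cH^{-2}]$ over $\fH$ is one of Kiefer's design criteria, and the optimality condition~\eqref{eq:kiefer} below is a case of his equivalence theorem~\cite{Kie74}.

\paragraph{Organization.}
Section~\ref{sec:tech} outlines the ideas and Section~\ref{sec:prelim} lists the tools. Section~\ref{sec:bures} studies the Bures weights. Section~\ref{sec:lower} proves the general lower bounds, and Sections~\ref{sec:alg} and~\ref{sec:const} give the algorithms. Section~\ref{sec:pauli} treats Pauli measurements.

\section{Our techniques}\label{sec:tech}

\subsection{Duality between hard instances and tests}
The hard instance of~\cite{LA24a} perturbs $\qmm$ by equal amounts along $d^2/2$ orthogonal directions. We allow a Gaussian perturbation with an arbitrary covariance $\Sigma$. (A Gaussian ensemble was used for certification in~\cite{CHLL22}, and directions adapted to the family in~\cite{ADLY26}.) The visibility of this perturbation to a scheme with average MIC $\cH$ is measured by $|\Sigma|_\cH$. Its trace norm is of order $\sqrt{d\,\nu(\Sigma)}$, by the noncommutative Khintchine inequality.

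The problem of finding the best $\Sigma$ has a dual, and a dual solution is a quadratic statistic that detects every far state. So the best lower bound comes with a matching algorithm. For randomized schemes the dual solution is a distribution over statistics that is good only on average. We turn it into a tester by Levin's work investment strategy~\cite{Lev85,BRY14}, which was applied to Pauli measurements in~\cite{Yu23,ADLY26}.

\subsection{Testing the variance}
At constant $\eps$, the variance of a quadratic statistic can be much larger under a far state than under $\qmm$. For Pauli bases, its worst case is of order $30^N$ on a scale where its value at $\qmm$ is $28^N$. But a large variance is itself evidence that $\rho\ne\qmm$. We estimate it with a second statistic, and reject if either statistic is large. The second statistic concentrates whenever the first one is too noisy, so we pay only for the variance at $\qmm$.

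\subsection{Hard instances with many scales}
For Theorem~\ref{thm:invariant} we use all eigenvalue scales of $\cH_*$ at once. A direction with eigenvalue $h$ gets variance about $h^{-2}$, and within each scale we keep the directions that the given scheme sees least. For Theorem~\ref{thm:observables} we perturb a random set of Pauli coefficients whose size is hidden among $\Theta(N)$ scales. A non-adaptive tester has to spend $\Omega(N4^N/\eps^2)$ copies on each scale.

\section{Preliminaries}\label{sec:prelim}

We write $\Pi$ for the orthogonal projection of Hermitian matrices onto $\HO$, and $\vout{A}$ for the operator $X\mapsto\ip AXA$. We often use that $0\preceq X\preceq Y$ implies $\hs X\le\hs Y$. We use Sion's minimax theorem~\cite{Sio58} in the following form: for a continuous concave-convex function on a product of two convex sets, one of them compact, the supremum and infimum can be exchanged.

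\subsection{Norms of the MIC}
We have $\Tr[M_xA]^2\le\Tr[M_x]\Tr[M_xA^2]$, $\hs{M_x}\le\Tr[M_x]$ and $\Tr[M_x\rho_0]\ge\lambda\Tr[M_x]$. Summing over $x$ as in~\cite{LA24a}, every $\cH\in\fH$ satisfies
\begin{equation}\label{eq:micnorms}
\op\cH\le\frac1{d\lambda},\qquad\Tr\cH\le\frac1\lambda.
\end{equation}

\subsection{Random matrices}
\begin{fact}\label{fact:gauss}
Let $G$ be a centered Gaussian vector in $\HO$ with covariance $\Sigma$, and let $\sigma^2=\op{\E G^2}$.
\begin{enumerate}
\item $\E\tn G^2\le\frac\pi2(\E\tn G)^2$ \textup{\cite{LO99}}.
\item $\E\op G\le\sigma\sqrt{2\ln(2d)}$ \textup{\cite[Theorem 4.1.1]{Tro15}}.
\item $\E\op G=O\big(\sigma+\op\Sigma^{1/2}(\log d)^{3/2}\big)$ \textup{\cite[Theorem 1.2]{BBvH23}}.
\end{enumerate}
\end{fact}
The cited form of the third bound gives $2\sigma+O(\sigma^{1/2}\op\Sigma^{1/4}(\log d)^{3/4})$, and ours follows by AM--GM.

\begin{fact}[{Matrix Chernoff, \cite[Theorem 5.1.1]{Tro15}}]\label{fact:chernoff}
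Let $X_1,\dots,X_m$ be i.i.d.\ p.s.d.\ $D\times D$ matrices whose mean is the identity, with $\op{X_i}\le K$. The least eigenvalue of their average is below $1/2$ with probability at most $De^{-m/(8K)}$.
\end{fact}

\begin{lemma}\label{lem:fourth}
If $L$ is a centered Gaussian Hermitian matrix with $\E L^2\preceq u\eye$, then $\E L^4\preceq3u^2\eye$.
\end{lemma}
\begin{proof}
Write $L=\sum_ig_iL_i$ with independent standard Gaussians $g_i$, so that $\sum_iL_i^2\preceq u\eye$. Then
\[
\E L^4=\sum_{i,j}L_i^2L_j^2+\sum_{i,j}L_iL_j^2L_i+\sum_{i,j}(L_iL_j)^2.
\]
The first two sums are at most $u^2\eye$. The third is at most the second, by the inequality $X^2+(X^\dagger)^2\preceq XX^\dagger+X^\dagger X$ with $X=L_iL_j$.
\end{proof}

\subsection{Quadratic statistics}
\begin{lemma}\label{lem:quad}
Let $W_1,\dots,W_m$ be independent bounded random vectors in a Euclidean space, and let $(W_i')$ be an independent copy of this sequence. Put
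\[
\mu=\frac1m\sum_i\E W_i,\qquad \Gamma=\frac1m\sum_i\E\vout{W_i},\qquad Z=\frac1{m^2}\sum_{i,j}\ip{W_i}{W_j'}.
\]
If $\mu=0$, then $\E Z^2\le\hs\Gamma^2/m^2$. If $\mu\neq0$ and $m\|\mu\|^2\ge100\hs\Gamma$, then $Z>\|\mu\|^2/2$ with probability at least $0.9$.
\end{lemma}
\begin{proof}
The covariance $K$ of $\frac1m\sum_iW_i$ satisfies $K\preceq\Gamma/m$. We have $\E Z=\|\mu\|^2$ and
\[
\operatorname{Var}Z=\hs K^2+2\ip\mu{K\mu}\le\hs\Gamma^2/m^2+2\hs\Gamma\|\mu\|^2/m.
\]
In the second case, Chebyshev's inequality bounds the failure probability by $4(10^{-4}+0.02)<0.1$.
\end{proof}

\section{The Bures weights}\label{sec:bures}

\subsection{Properties of the weights}
On the space of all Hermitian matrices let $\cJ_\tau(X)=(\tau X+X\tau)/2$. Its eigenvalues are $(\tau_i+\tau_j)/2$, so its trace is $d$. For $A\in\HO$,
\begin{equation}\label{eq:var}
d\ip A{\cB_\tau A}=\ip A{\cJ_\tau^{-1}A}=\max_{S=S^\dagger}\big(2\ip SA-\Tr[\tau S^2]\big).
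\end{equation}
This is the Bures $\chi^2$ form, which was used for certification in~\cite{BOW19}. It is convex in $\tau$ by~\eqref{eq:var}. Taking $S=\tn A\sgn(A)$ gives the known inequality
\begin{equation}\label{eq:cs}
\tn A^2\le d\ip A{\cB_\tau A}.
\end{equation}
For a Gaussian matrix and the best $\tau$, this can be reversed on average.

\begin{lemma}\label{lem:khintchine}
If $G$ is a centered Gaussian vector in $\HO$ with covariance $\Sigma$, then $(\E\tn G)^2\ge d\,\nu(\Sigma)/3$.
\end{lemma}
This is a form of the Khintchine inequality of Lust-Piquard and Pisier~\cite{LPP91}. Appendix~\ref{app:khintchine} proves it by a fourth-moment argument in the spirit of~\cite{HM07}.

\begin{lemma}\label{lem:dual}
If $\cH\succ0$, then $\sup\{\nu(\Sigma):\Sigma\succeq0,\ |\Sigma|_\cH\le1\}=\inf_\tau\hs{\cH^{-1/2}\cB_\tau\cH^{-1/2}}$.
\end{lemma}
\begin{proof}
The function $\Tr[\cB_\tau\Sigma]$ is convex in $\tau$ and linear in $\Sigma$, and $\Sigma$ ranges over a compact convex set. Exchange the supremum and the infimum. After the substitution $\Sigma=\cH^{-1/2}X\cH^{-1/2}$, the inner maximum is $\hs{\cH^{-1/2}\cB_\tau\cH^{-1/2}}$ by Cauchy--Schwarz.
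\end{proof}

\subsection{Comparison with the norms of the MIC}
\begin{lemma}\label{lem:compare}
$\displaystyle \sF\ge\frac{D^{5/2}}{d^2\sup_\cM\tn{\cH_\cM}}$ and $\displaystyle\sR\ge\frac{D^2}{d^2\sup_\cM\hs{\cH_\cM}}$.
\end{lemma}
\begin{proof}
Restricting $S$ to $\HO$ in~\eqref{eq:var} gives $d\,\cB_\tau\succeq(\Pi\cJ_\tau\Pi)^{-1}$ on $\HO$. Since $\Tr[\Pi\cJ_\tau\Pi]\le d$, AM--GM gives $(\det\cB_\tau)^{1/D}\ge D/d^2$. By AM--GM again,
\[
\hs{\cH^{-1/2}\cB_\tau\cH^{-1/2}}\ge\sqrt D\Big(\frac{\det\cB_\tau}{\det\cH}\Big)^{1/D}\ge\sqrt D\cdot\frac D{d^2}\cdot\frac D{\Tr\cH}.
\]
For the second bound, take $\Sigma$ to be the identity and use $\Tr\cB_\tau\ge D(\det\cB_\tau)^{1/D}$.
\end{proof}

\section{Lower bound framework using Gaussian perturbations}\label{sec:lower}

Say that a distribution $\pi$ over far states \emph{fools} a list of measurements if the laws of the outcomes under $\rho_0$ and under $\rho\sim\pi$ are within total variation distance $1/4$. A tester needs distance at least $1/3$. So a fixed scheme fails if some $\pi$ fools it, and a randomized scheme fails if one $\pi$ fools every list that it can draw.

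\subsection{The hard instance}
\begin{lemma}\label{lem:prior}
Let $G$ be a centered Gaussian vector in $\HO$ with covariance $\Sigma\ne0$. Let $a=\E\tn G$ and $b=\E\op G$, and suppose $\eps\le\lambda a/(48b)$. Then one distribution $\pi$ fools every list whose length $n$ and average MIC $\cH$ satisfy
\[
400\,n\,d\,\eps^2\,|\Sigma|_\cH\le a^2.
\]
\end{lemma}
\begin{proof}
By Fact~\ref{fact:gauss} and Paley--Zygmund, $\Pr[\tn G>a/2]\ge1/12$. By Markov's inequality, the event $E=\{\tn G>a/2,\ \op G\le24b\}$ then has probability at least $1/24$. Let $\Delta$ be $2\eps G/a$ conditioned on $E$. Then $\tn\Delta>\eps$ and $\op\Delta\le\lambda$, so $\rho_0+\Delta$ is a far state. Let $\pi$ be its law.

Let $\Delta',G'$ be independent copies of $\Delta,G$. As in~\cite{IS03,LA24a}, expanding the square of the likelihood ratio shows that the chi-square divergence between the two outcome laws satisfies
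\[
1+\chi^2=\E\prod_{i=1}^n\big(1+d\ip\Delta{\cH_{\cM_i}\Delta'}\big)\le\E\exp\big(nd\ip\Delta{\cH\Delta'}\big).
\]
Here each factor is nonnegative, being the expectation of a product of two likelihood ratios. Since $\Delta$ is symmetric, we may replace $\exp$ by $\cosh$. Since $\cosh-1\ge0$, removing the conditioning costs a factor of at most $24^2$.

Put $\theta=4nd\eps^2/a^2$, so that $\theta|\Sigma|_\cH\le1/100$. If $\mu_k$ are the eigenvalues of $\Sigma^{1/2}\cH\Sigma^{1/2}$, then
\[
\chi^2\le576\big(\E\cosh(\theta\ip G{\cH G'})-1\big)
=576\Big(\prod_k(1-\theta^2\mu_k^2)^{-1/2}-1\Big)
\le576\big(e^{\theta^2|\Sigma|_\cH^2}-1\big)<\frac1{16}.
\]
The total variation distance is at most $\sqrt{\chi^2}<1/4$.
\end{proof}

\subsection{Lower bounds for arbitrary families}
\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Since $b\le a$ and $\eps\le\lambda/48$, Lemma~\ref{lem:prior} applies to every $\Sigma\ne0$. By Lemma~\ref{lem:khintchine}, the resulting $\pi$ fools every list with
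\begin{equation}\label{eq:fool}
1200\,n\,\eps^2|\Sigma|_\cH\le\nu(\Sigma).
\end{equation}
For randomized schemes, the triangle inequality gives $|\Sigma|_\cH\le\sup_\cM|\Sigma|_{\cH_\cM}$ for all $\cH\in\fH$. So if $n<\sR/(1200\eps^2)$, one $\Sigma$ satisfies~\eqref{eq:fool} for all lists at once.

For a fixed scheme with $n<\sF/(1200\eps^2)$, we choose $\Sigma$ after $\cH$. If $\cH$ is singular, any $\Sigma\ne0$ supported on its kernel satisfies~\eqref{eq:fool}. Otherwise Lemma~\ref{lem:dual} provides one.
\end{proof}

\subsection{Lower bounds at constant accuracy}
Let $\rho_0=\qmm$. An operator on $\HO$ is \emph{Pauli-diagonal} if every $P$ is an eigenvector.

\begin{corollary}\label{cor:flat}
Let $\Sigma_0\succeq0$ be Pauli-diagonal with trace $T>0$. Let $0\preceq\Sigma\preceq\Sigma_0$ with $\Tr\Sigma\ge T/4$. Suppose that $\eps\le c/\Lambda$, where
\[
\Lambda=\min\Big\{\sqrt N,\ 1+\sqrt{dN^3\op{\Sigma_0}/T}\Big\}.
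\]
Then one distribution fools every list with $n\eps^2|\Sigma|_\cH\le T/76800$.
\end{corollary}
\begin{proof}
Since $P^2=\eye$, a centered Gaussian $G_0$ with covariance $\Sigma_0$ has $\E G_0^2=(T/d)\eye$. It is the sum of a Gaussian $G$ with covariance $\Sigma$ and an independent centered Gaussian. Hence $\E G^2\preceq(T/d)\eye$, and Fact~\ref{fact:gauss} gives $b=O(\Lambda\sqrt{T/d})$. By H\"older's inequality and Lemma~\ref{lem:fourth},
\[
a^2\ge\frac{(\E\Tr G^2)^3}{\E\Tr G^4}\ge\frac{(T/4)^3}{3T^2/d}=\frac{dT}{192}.
\]
So $\lambda a/b=\Omega(1/\Lambda)$, and Lemma~\ref{lem:prior} applies.
\end{proof}
When $\Sigma_0$ is the identity, $\Lambda=O(1)$. Taking $\Sigma=\Sigma_0$, or the projection onto the lower half of the spectrum of $\cH$, recovers both bounds of~\eqref{eq:LA} for $\eps\le c$. We now use a better $\Sigma_0$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:invariant}]
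The closure of $\fH$ is compact and convex. The function $\Tr[\cH^{-2}]$ is strictly convex and tends to infinity at singular $\cH$, so $\cH_*$ exists and is unique. By invariance and uniqueness, $\cH_*$ commutes with every map $A\mapsto PAP$. Distinct Pauli operators have distinct sign patterns under these maps, so $\cH_*$ is Pauli-diagonal. Its eigenvalues $h_P$ lie in $(0,1]$ by~\eqref{eq:micnorms}. Differentiating along the segment from $\cH_*$ to $\cH$ gives
\begin{equation}\label{eq:kiefer}
\Tr[\cH_*^{-3}\cH]\le\Tr[\cH_*^{-2}]\qquad\text{for all }\cH\in\fH.
\end{equation}
For $j\ge0$, let $\Pi_j$ project onto the span of $\{P:2^j\le1/h_P<2^{j+1}\}$, and let $D_j$ be its rank. Set $\Sigma_0=\sum_j4^j\Pi_j$ and $T=\sum_j4^jD_j$. Then $\Sigma_0\preceq\cH_*^{-2}\preceq4\Sigma_0$, so $\op{\Sigma_0}/T\le4/r$. Hence both ranges of $\eps$ in the theorem satisfy the hypothesis of Corollary~\ref{cor:flat}.

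Fix a list with average MIC $\cH$. Call $j$ \emph{good} if $\Tr[\Pi_j\cH]\le8\cdot2^{-j}D_j$. By~\eqref{eq:kiefer},
\[
\sum_{j\text{ not good}}4^jD_j\le\frac18\sum_j8^j\Tr[\Pi_j\cH]\le\frac18\Tr[\cH_*^{-3}\cH]\le\frac T2.
\]
For good $j$, view $\Pi_j\cH\Pi_j$ as an operator on the range of $\Pi_j$. At least $D_j/2$ of its eigenvalues are at most $16\cdot2^{-j}$. Let $Q_j$ project onto the corresponding eigenvectors, and set $\Sigma=\sum_{j\text{ good}}4^jQ_j$. Then $\Sigma\preceq\Sigma_0$ and $\Tr\Sigma\ge T/4$.

For good $i\le j$, the operator $Q_i\cH Q_j$ has rank at most $D_j$. Since $\cH\succeq0$, it satisfies $\op{Q_i\cH Q_j}^2\le\op{Q_i\cH Q_i}\op{Q_j\cH Q_j}\le256\cdot2^{-i-j}$. Therefore
\[
|\Sigma|_\cH^2=\sum_{i,j\text{ good}}4^{i+j}\hs{Q_i\cH Q_j}^2\le512\sum_j2^jD_j\sum_{i\le j}2^i\le1024\,T.
\]
By Corollary~\ref{cor:flat}, the list is fooled unless $n=\Omega(\sqrt T/\eps^2)$. Finally, $\sqrt T\ge\hs{\cH_*^{-1}}/2$.
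\end{proof}

\section{Algorithms for arbitrary families}\label{sec:alg}

In this section $\eps\le\lambda$, and we may assume that $\sF$ and $\sR$ are finite.

\subsection{The basic test}
The \emph{score} of an outcome $x$ of $\cM$ is $Y=\Pi(M_x)/(d\Tr[M_x\rho_0])\in\HO$. By Definition~\ref{def:mic} and $\sum_x\Pi(M_x)=0$,
\begin{equation}\label{eq:score}
\E_\rho Y=\cH_\cM(\rho-\rho_0),\qquad \E_{\rho_0}\vout Y=\cH_\cM/d.
\end{equation}
Every far state can be written uniquely as $\rho=\rho_0+t\Delta$ with $\tn\Delta=\eps$ and $t>1$. We call $\Delta$ its \emph{direction}.

\begin{algorithm}[ht]
\caption{Weighted quadratic test}\label{alg:basic}
\begin{algorithmic}
\State \textbf{Input:} a list $\cM_1,\dots,\cM_m$, an operator $\cA\succeq0$ on $\HO$, a threshold $u>0$.
\State Apply each $\cM_i$ to two copies of $\rho$ and compute the scores $Y_i,Y_i'$.
\State Let $Z=\frac d{m^2}\sum_{i,j}\ip{Y_i}{\cA Y_j'}$.
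\State \Return \NO{} if $Z>u/2$, and \YES{} otherwise.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:basic}
Let $\cH$ be the average MIC of the list. Suppose that $|\cA|_\cH\le1$ and $m\ge200/u$. Then Algorithm~\ref{alg:basic} is correct with probability at least $0.9$ on $\rho_0$, and on every far state whose direction satisfies $d\ip\Delta{\cH\cA\cH\Delta}\ge u$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:quad} to $W_i=\sqrt d\,\cA^{1/2}Y_i$. Under $\rho_0$, \eqref{eq:score} gives $\mu=0$ and $\hs\Gamma=|\cA|_\cH\le1$. So $\Pr[Z>u/2]\le4/(mu)^2<0.1$.

For $\rho=\rho_0+t\Delta$ we have $\rho\preceq(1+t\eps/\lambda)\rho_0\preceq2t\rho_0$. Each outcome probability thus grows by a factor of at most $2t$, and $\hs\Gamma\le2t$. Also $\|\mu\|^2\ge t^2u$. Hence $m\|\mu\|^2\ge100\hs\Gamma$, and Lemma~\ref{lem:quad} finishes the proof.
\end{proof}

\subsection{Fixed measurements}
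\begin{proof}[Proof of the upper bound on $n_F$ in Theorem~\ref{thm:main}]
Choose $\cH'=\sum_{i=1}^Lw_i\cH_{\cM_i}\in\fH$ and $\tau$ with $\hs{\cB_\tau^{1/2}(\cH')^{-1}\cB_\tau^{1/2}}\le2\sF$. By Carath\'eodory's theorem we may take $L\le d^4$. Let $m_0=\max\{d^4,800\,\sF/\eps^2\}$, and form a list with $\lceil m_0w_i\rceil$ repetitions of each $\cM_i$. Its length is between $m_0$ and $2m_0$, and its average MIC satisfies $\cH\succeq\cH'/2$. Hence $v:=\hs{\cH^{-1/2}\cB_\tau\cH^{-1/2}}\le4\sF$.

Take $\cA=\cH^{-1}\cB_\tau\cH^{-1}/v$ and $u=\eps^2/(4\sF)$. Then $|\cA|_\cH=1$, and by~\eqref{eq:cs} every direction satisfies
\[
d\ip\Delta{\cH\cA\cH\Delta}=d\ip\Delta{\cB_\tau\Delta}/v\ge u.
\]
By Lemma~\ref{lem:basic}, $4m_0$ copies suffice. Lemma~\ref{lem:compare} and~\eqref{eq:micnorms} give $\sF=\Omega(\lambda d^3)$. Since $\eps\le\lambda\le1/d$, we get $\sF/\eps^2=\Omega(d^4)$, and so $m_0=O(\sF/\eps^2)$.
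\end{proof}

\subsection{Randomized measurements}
We use the following version of work investment. It adds up the chances of success over all levels, rather than relying on the best level.

\begin{lemma}\label{lem:levin}
Let $w$ be a distribution on $\{1,\dots,L\}$ and let $s>0$. Suppose that each far state $\rho$ is assigned numbers $S_i(\rho)\in[0,4]$ with $\sum_iw_iS_i(\rho)\ge4s$. Suppose also that for each $i$ and each $u\in(0,4]$ there is a fixed test $T_{i,u}$ on $O(1/u)$ copies that is correct with probability $0.9$ on $\rho_0$ and on all far states with $S_i(\rho)\ge u$. Then $n_R=O(\log^2(2L)/s)$.
\end{lemma}
\begin{proof}
Replace $w$ by its average with the uniform distribution. Now $w_i\ge1/(2L)$ and $\sum_iw_iS_i\ge2s$. Let $J=\lceil\log_2(2L)\rceil$. For each $j\in\{0,\dots,J\}$ with $2^js\le4$, draw $3\cdot2^j$ independent indices $i\sim w$. For each of them run $T_{i,2^js}$, with its error reduced to $2^{-J}/60$ by a majority of $O(J)$ repetitions. Output \NO{} if any test does.

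Each level costs $O(J/s)$ copies. There are at most $6\cdot2^J$ tests, so $\rho_0$ is rejected with probability at most $0.1$.

Fix a far state and put $p_j=\Pr_{i\sim w}[S_i\ge2^js]$, which is zero on the omitted levels. We claim that $\sum_{j=0}^J2^jp_j\ge1$. If some $S_i\ge2^Js$, the last term alone is at least $2^J/(2L)\ge1$. Otherwise $\sum_{j=0}^J2^j\mathbf 1\{S_i\ge2^js\}\ge S_i/s-1$ for every $i$, and we average over $i\sim w$. By the claim, the probability that no drawn index meets its threshold is at most $\exp(-3\sum_j2^jp_j)\le e^{-3}$. The state is therefore rejected with probability at least $1-e^{-3}-1/60>2/3$.
\end{proof}

\begin{proof}[Proof of the upper bound on $n_R$ in Theorem~\ref{thm:main}]
Consider the convex sets
\begin{align*}
\mathfrak K&=\operatorname{conv}\{\vout\Delta:\Delta\in\HO,\ \tn\Delta=\eps\},\\
\mathfrak Q&=\operatorname{conv}\{\cH_\cM\cA\cH_\cM:\cM\in\fM,\ \cA\succeq0,\ |\cA|_{\cH_\cM}\le1\}.
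\end{align*}
By~\eqref{eq:cs}, every $\Sigma\in\mathfrak K$ has $\nu(\Sigma)\ge\eps^2/d$. When $|\Sigma|_{\cH_\cM}>0$, the choice $\cA=\Sigma/|\Sigma|_{\cH_\cM}$ gives $\Tr[\cH_\cM\cA\cH_\cM\Sigma]=|\Sigma|_{\cH_\cM}$. Hence
\[
\sup_{\mathcal Q\in\mathfrak Q}\Tr[\mathcal Q\Sigma]\ge\sup_\cM|\Sigma|_{\cH_\cM}\ge\frac{\eps^2}{d\,\sR}\qquad\text{for all }\Sigma\in\mathfrak K.
\]
Since $\mathfrak K$ is compact, the minimax theorem gives one $\mathcal Q\in\mathfrak Q$ with $d\ip\Delta{\mathcal Q\Delta}\ge\eps^2/(2\sR)$ for all directions $\Delta$. By Carath\'eodory's theorem, $\mathcal Q=\sum_{i=1}^Lw_i\cH_{\cM_i}\cA_i\cH_{\cM_i}$ with $L\le d^4$.

For a far state with direction $\Delta$, put $S_i=d\ip\Delta{\cH_{\cM_i}\cA_i\cH_{\cM_i}\Delta}$. By $|\cA_i|_{\cH_{\cM_i}}\le1$ and~\eqref{eq:micnorms},
\[
S_i\le d\ip\Delta{\cH_{\cM_i}\Delta}\le\eps^2/\lambda\le1.
\]
Let $T_{i,u}$ be Algorithm~\ref{alg:basic} with $\cA_i$ and $\lceil200/u\rceil$ repetitions of $\cM_i$. Lemmas~\ref{lem:basic} and~\ref{lem:levin}, with $s=\eps^2/(8\sR)$, complete the proof of Theorem~\ref{thm:main}.
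\end{proof}

\section{Algorithm for fixed measurements at constant accuracy}\label{sec:const}

Let $\rho_0=\qmm$ and $0<\eps\le2$. The score of an outcome is now $Y=\Pi(M_x/\Tr[M_x])$, the trace-zero part of a state. Applying the inverse of the average MIC gives the linear inversion estimate familiar from classical shadows~\cite{HKP20}.

\begin{algorithm}[ht]
\caption{Mixedness testing with a variance check}\label{alg:var}
\begin{algorithmic}
\State \textbf{Input:} a list $\cM_1,\dots,\cM_m$ with invertible average MIC $\cH$, and the accuracy $\eps$.
\State Apply each $\cM_i$ to two copies of $\rho$. Let $X_i=\cH^{-1}Y_i$ and $X_i'=\cH^{-1}Y_i'$.
\State Let $Z_1=\frac1{m^2}\sum_{i,j}\ip{X_i}{X_j'}$, $Z_2=\frac1{m^2}\sum_{i,j}\ip{X_i}{X_j'}^2$ and $v=m\eps^2/(500d)$.
\State \Return \NO{} if $Z_1>\eps^2/(2d)$ or $Z_2>10v^2$, and \YES{} otherwise.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:var}
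Suppose that $\hs{X_i}^2\le\beta$ for all $i$ and all outcomes, and that
\[
m\ge500\max\big\{\hs{\cH^{-1}}/\eps^2,\ \sqrt{d\beta}/\eps\big\}.
\]
Then Algorithm~\ref{alg:var} is correct with probability at least $2/3$.
\end{lemma}
\begin{proof}
Let $\Gamma_\rho=\frac1m\sum_i\E_\rho\vout{X_i}$ and $h=\hs{\Gamma_\rho}$. Both statistics have the form of Lemma~\ref{lem:quad}. For $Z_1$ we take $W_i=X_i$, so that $\mu=\rho-\qmm$ and $\hs\Gamma=h$. For $Z_2$ we take $W_i=\vout{X_i}$, so that $\mu=\Gamma_\rho$, $\E Z_2=h^2$ and
\[
\hs\Gamma^2=\frac1{m^2}\sum_{i,j}\E\ip{X_i}{X_j'}^4\le\beta^2\,\E Z_2=\beta^2h^2.
\]
The assumption on $m$ says that $\hs{\cH^{-1}}/d\le v$ and $\beta\le mv/500$.

Let $\rho=\qmm$. By~\eqref{eq:score}, $\Gamma_\rho=\cH^{-1}/d$, so $h\le v$. Lemma~\ref{lem:quad} gives $\Pr[Z_1>\eps^2/(2d)]\le4/500^2$. Markov's inequality gives $\Pr[Z_2>10v^2]\le0.1$.

Now let $\rho$ be far, so that $\hs{\rho-\qmm}^2>\eps^2/d$. If $h\le5v$, then $m\hs{\rho-\qmm}^2\ge500v\ge100h$, and $Z_1>\eps^2/(2d)$ with probability at least $0.9$. If $h>5v$, then $mh^2\ge5mvh\ge100\beta h$, and $Z_2>h^2/2>10v^2$ with probability at least $0.9$.
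\end{proof}

This gives an upper bound that needs neither symmetry nor small $\eps$.

\begin{theorem}\label{thm:upper}
For mixedness testing with any family $\fM$, any invertible $\cH\in\fH$ and any $\eps\le2$,
\[
n_F=O\Big(\frac{\hs{\cH^{-1}}}{\eps^2}+\frac{\sqrt d\,\op{\cH^{-1}}}{\eps}\Big).
\]
\end{theorem}
\begin{proof}
Write $\cH=\sum_iw_i\cH_{\cM_i}$. Let $m$ be $1000$ times the expression in parentheses, rounded up, and draw $m$ indices independently from $w$. The operators $\cH^{-1/2}\cH_{\cM_i}\cH^{-1/2}$ have the identity as their mean, and have norm at most $\op{\cH^{-1}}$ by~\eqref{eq:micnorms}. Since $m>8\op{\cH^{-1}}\ln D$, Fact~\ref{fact:chernoff} shows that some list has average MIC $\hat\cH\succeq\cH/2$. Fix that list. Then $\hs{\hat\cH^{-1}}\le2\hs{\cH^{-1}}$. Since $\hs Y\le1$, Lemma~\ref{lem:var} applies with $\beta=4\op{\cH^{-1}}^2$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:invariant}]
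Choose $\cH\in\fH$ with $\cH\succeq\cH_*/2$. For $\eps\le\sqrt{r/d}$, both terms in Theorem~\ref{thm:upper} are $O(\hs{\cH_*^{-1}}/\eps^2)$. This covers the first range.

Suppose now that $\fM$ is closed under mixtures. Average $\cH$ over conjugation by all $d^2$ Pauli operators, the identity included. The result, again called $\cH$, is Pauli-diagonal, is at least $\cH_*/2$, and is the MIC of a single POVM in $\fM$. Use this POVM on every copy. If $h_P$ are the eigenvalues of $\cH$, every state $\omega$ satisfies
\[
\hs{\cH^{-1}\Pi(\omega)}^2=\frac1d\sum_P\frac{\Tr[\omega P]^2}{h_P^2}\le\frac{\hs{\cH^{-1}}^2}d.
\]
Lemma~\ref{lem:var} with $\beta=\hs{\cH^{-1}}^2/d$ gives $n_F=O(\hs{\cH_*^{-1}}/\eps^2)$ for every $\eps\le2$.
\end{proof}

\section{Pauli measurements}\label{sec:pauli}

\subsection{Fixed local measurements}
\begin{proof}[Proof of Theorem~\ref{thm:local}]
The family of POVMs with product elements is Pauli-invariant. We find its $\cH_*$.

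On each block take $q+1$ mutually unbiased bases. For $q=2$ take the three Pauli bases. Such bases form a $2$-design~\cite{KR05}. So the map $A\mapsto\sum_xM_x\Tr[M_xA]/\Tr[M_x]$, averaged over the bases, is $A\mapsto(A+\Tr[A]\eye)/(q+1)$. For a product of bases, this map is the tensor product of the maps of the factors. Thus the uniform mixture of the $(q+1)^\ell$ product bases has a Pauli-diagonal MIC $\cH_*$ with
\[
h_P=(q+1)^{-|P|},
\]
where $|P|$ counts the blocks on which $P$ is not the identity. It follows that
\[
\Tr[\cH_*^{-2}]=\big(1+(q^2-1)(q+1)^2\big)^\ell-1=\alpha^\ell-1.
\]

Let $\cM$ be any POVM with product elements, and put $\omega_x=M_x/\Tr[M_x]$. For a state on one block, the squared expectations of the non-identity Pauli operators sum to at most $q-1$. Since $\omega_x$ is a product state,
\[
\Tr[\cH_*^{-3}\cH_\cM]=\sum_x\frac{\Tr[M_x]}d\sum_P(q+1)^{3|P|}\Tr[\omega_xP]^2\le\big(1+(q+1)^3(q-1)\big)^\ell-1=\Tr[\cH_*^{-2}].
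\]
This is the first-order condition~\eqref{eq:kiefer}, so by convexity $\cH_*$ is indeed the minimizer.

The largest eigenvalue of $\cH_*^{-1}$ has multiplicity $(q^2-1)^\ell\ge3^N$. Hence $r\ge3^N=\Omega(dN^3)$, and Theorem~\ref{thm:invariant} gives $n_F=\Theta(\alpha^{\ell/2}/\eps^2)$ for $\eps\le c$. By Theorem~\ref{thm:upper}, the product bases alone achieve this bound. For $q=2$ they are the Pauli bases, and $\alpha=28$.
\end{proof}

\subsection{Randomized Pauli observables}
\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:observables}]
Let $\rho_0$ be any state, and put $S_P=\Tr[P(\rho-\rho_0)]^2\in[0,4]$. For a far state, $\sum_PS_P=d\hs{\rho-\rho_0}^2\ge\eps^2$. By Hoeffding's inequality, $O(1/u)$ measurements of $P$ distinguish $S_P=0$ from $S_P\ge u$. Apply Lemma~\ref{lem:levin}, whose proof uses no assumption on $\rho_0$ or $\eps$, with uniform $w$, $L=D$ and $s=\eps^2/(4D)$.
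\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:observables}]
We may assume that $N$ is large, since $\Omega(1/\eps^2)$ copies are always needed.

\emph{The instance.} Choose an integer $j\in[1.2N,1.8N]$ uniformly; there are at least $N/2$ choices. Put $s=2^j$ and $p=s/D$. Given $s$, draw $z_P\in\{-1,0,1\}$ independently, with probability $p/2$ for each of $\pm1$. For a constant $K$ to be fixed, set
\[
W=\sum_Pz_PP,\qquad \eta=\frac{K\eps}{\sqrt s},\qquad\rho_z=\frac{\eye+\eta W}d.
\]
With probability $1-o(1)$, the support of $z$ has size between $s/2$ and $2s$. Condition on such a support. By Jensen's inequality, $\E\op W$ is at most $\sqrt{\pi/2}$ times its value with standard Gaussians in place of the signs. That Gaussian matrix has $\sigma^2\le2s$ and $\op\Sigma=d$. Since $s\ge d^{1.2}$, Fact~\ref{fact:gauss} gives $\E\op W\le C\sqrt s$ for a universal $C$. So with probability at least $0.98$ overall,
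\[
\op W\le100C\sqrt s\qquad\text{and}\qquad\tn W\ge\frac{\hs W^2}{\op W}\ge\frac{d\sqrt s}{200C}.
\]
With $K=201C$ and $\eps\le1/(100CK)$, the matrix $\rho_z$ is a far state on this event.

For every $z$, whether or not $\rho_z$ is a state, let a measurement of $P$ return an independent sign with mean $\eta z_P$. A correct tester distinguishes this mixture from uniform signs with advantage at least $1/3-0.02$.

\emph{Indistinguishability.} Suppose that $n\le N^2D/(800K^2\eps^2)$, and fix the seed. Let $n_P$ be the number of times $P$ is measured, and put $t_P=K^2\eps^2n_P$. Then $\sum_Pt_P\le N^2D/800$. Call $P$ \emph{heavy} at scale $s$ if $t_P/s>N/20$. Summing a geometric series, the probability that some heavy $P$ has $z_P\ne0$ is at most
\[
\frac2N\sum_P\ \sum_{s=2^j<20t_P/N}\frac sD\ \le\ \frac{80}{N^2D}\sum_Pt_P\le0.1.
\]
So resetting $z_P$ to zero for all heavy $P$ changes the outcome law by at most $0.1$ in total variation.

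After this change, and for fixed $s$, the outcomes for different $P$ are independent. With $z'$ an independent copy of $z$, the divergence from uniform signs satisfies
\[
1+\chi^2=\prod_{P\text{ not heavy}}\E(1+\eta^2z_Pz_P')^{n_P}\le\prod_{P\text{ not heavy}}\big(1+p^2(\cosh(t_P/s)-1)\big).
\]
Using $\cosh x-1\le xe^x$ and $p\le2\cdot2^{-N/5}$, we get
\[
\ln(1+\chi^2)\le p^2e^{N/20}\sum_P\frac{t_P}s\le p\,N^2e^{N/20}=o(1),
\]
uniformly in $s$ and the seed. The tester's advantage is thus at most $0.1+o(1)$, a contradiction.
\end{proof}

\subsection{Remarks}\label{sec:remarks}

\paragraph{Both ends of the randomized bound occur}
The MIC of a Pauli observable at $\qmm$ is the projection onto $P$, so $|\Sigma|_{\cH_P}$ is a diagonal entry of $\Sigma$ in the normalized Pauli basis. Since $\nu(\Sigma)\le\Tr\Sigma$, this family has $\sR\le D$. Theorem~\ref{thm:observables} then gives $n_R=\Omega(\sR\log^2d/\eps^2)$. For the family of all $k$-outcome measurements, Lemma~\ref{lem:compare} and \cite[Theorem 1.1, Lemma 2.3]{LA24a} give $n_R=O(\sR/\eps^2)$. So neither bound on $n_R$ in Theorem~\ref{thm:main} can be improved in terms of $\sR$.

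\paragraph{What remains open}
Our results concern non-adaptive schemes only. For a general family with $\eps\gg1/d$ we have Corollary~\ref{cor:flat} and Theorem~\ref{thm:upper}, but no characterization. By Proposition~\ref{prop:range}, one would have to use more than the MICs at the target state.

\begin{thebibliography}{BBvH23}
\bibitem[ACT20]{ACT20} J.~Acharya, C.~L. Canonne, and H.~Tyagi. Inference under information constraints I: Lower bounds from chi-square contraction. \emph{IEEE Trans. Inf. Theory}, 66(12), 2020.
\bibitem[ADLY26]{ADLY26} J.~Acharya, A.~Dharmavarapu, Y.~Liu, and N.~Yu. Near-optimal mixedness testing with Pauli measurements. arXiv:2608.18839, 2026.
\bibitem[BBvH23]{BBvH23} A.~S. Bandeira, M.~T. Boedihardjo, and R.~van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.}, 234, 2023.
\bibitem[BCL20]{BCL20} S.~Bubeck, S.~Chen, and J.~Li. Entanglement is necessary for optimal quantum property testing. In \emph{FOCS}, 2020.
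\bibitem[BOW19]{BOW19} C.~B\u{a}descu, R.~O'Donnell, and J.~Wright. Quantum state certification. In \emph{STOC}, 2019.
\bibitem[BRY14]{BRY14} P.~Berman, S.~Raskhodnikova, and G.~Yaroslavtsev. $L_p$-testing. In \emph{STOC}, 2014.
\bibitem[CDSW26]{CDSW26} K.~Chen, M.~Doosti, R.~Sweke, and C.~Wadhwa. Distributed quantum property testing with quantum carrier pigeons. arXiv:2609.08864, 2026.
\bibitem[CGZ26]{CGZ26} S.~Chen, W.~Gong, and S.~Zhou. Instance-optimal high-precision shadow tomography with few-copy measurements: A metrological approach. arXiv:2602.04952, 2026.
\bibitem[CHLL22]{CHLL22} S.~Chen, B.~Huang, J.~Li, and A.~Liu. Tight bounds for quantum state certification with incoherent measurements. In \emph{FOCS}, 2022.
\bibitem[CLO22]{CLO22} S.~Chen, J.~Li, and R.~O'Donnell. Toward instance-optimal state certification with incoherent measurements. In \emph{COLT}, 2022.
\bibitem[HKP20]{HKP20} H.-Y. Huang, R.~Kueng, and J.~Preskill. Predicting many properties of a quantum system from very few measurements. \emph{Nature Physics}, 16, 2020.
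\bibitem[HM07]{HM07} U.~Haagerup and M.~Musat. On the best constants in noncommutative Khintchine-type inequalities. \emph{J. Funct. Anal.}, 250, 2007.
\bibitem[IS03]{IS03} Yu.~I. Ingster and I.~A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem[Kie74]{Kie74} J.~Kiefer. General equivalence theory for optimum designs (approximate theory). \emph{Ann. Statist.}, 2, 1974.
\bibitem[KR05]{KR05} A.~Klappenecker and M.~R\"otteler. Mutually unbiased bases are complex projective 2-designs. In \emph{ISIT}, 2005.
\bibitem[LA24a]{LA24a} Y.~Liu and J.~Acharya. Quantum state testing with restricted measurements. arXiv:2408.17439, 2024.
\bibitem[LA24b]{LA24b} Y.~Liu and J.~Acharya. The role of randomness in quantum state certification with unentangled measurements. In \emph{COLT}, 2024.
\bibitem[Lev85]{Lev85} L.~A. Levin. One-way functions and pseudorandom generators. In \emph{STOC}, 1985.
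\bibitem[LO99]{LO99} R.~Lata{\l}a and K.~Oleszkiewicz. Gaussian measures of dilatations of convex symmetric sets. \emph{Ann. Probab.}, 27, 1999.
\bibitem[LPP91]{LPP91} F.~Lust-Piquard and G.~Pisier. Non commutative Khintchine and Paley inequalities. \emph{Ark. Mat.}, 29, 1991.
\bibitem[OW15]{OW15} R.~O'Donnell and J.~Wright. Quantum spectrum testing. In \emph{STOC}, 2015.
\bibitem[Sio58]{Sio58} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.}, 8, 1958.
\bibitem[Tro15]{Tro15} J.~A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 8, 2015.
\bibitem[WC26]{WC26} C.~Wadhwa and S.~Chen. Optimal quantum state testing even with limited entanglement. arXiv:2604.07460, 2026.
\bibitem[Yu23]{Yu23} N.~Yu. Almost tight sample complexity analysis of quantum identity testing by Pauli measurements. \emph{IEEE Trans. Inf. Theory}, 69(8), 2023. Earlier version: arXiv:2009.11518.
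\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:khintchine}}\label{app:khintchine}
\begin{proof}
We may assume $\Sigma\succ0$. Indeed, adding $\delta$ times the identity to $\Sigma$ does not decrease $\nu$, and it changes $\E\tn G$ by an amount that vanishes with $\delta$.

Write $G=\sum_ig_iA_i$ with independent standard Gaussians $g_i$, and let
\[
f(\tau)=d\Tr[\cB_\tau\Sigma]=\sum_i\ip{A_i}{\cJ_\tau^{-1}A_i}.
\]
Let $|\psi\rangle$ be a unit eigenvector of $\tau$ with eigenvalue $t$, and let $A=|\psi\rangle\langle\psi|-\eye/d$. Since $\hs A\le1$,
\[
f(\tau)\ge\lambda_{\min}(\Sigma)\ip A{\cJ_\tau^{-1}A}\ge\lambda_{\min}(\Sigma)/(4t).
\]
So $f$ tends to infinity as $\tau$ becomes singular, and it has a full-rank minimizer $\tau$.

Put $L_i=\cJ_\tau^{-1}A_i$. The derivative of $f$ at $\tau$ along $X\in\HO$ is $-\Tr[X\sum_iL_i^2]$. It vanishes for all such $X$, so $\sum_iL_i^2=u\eye$ for some $u$. Moreover,
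\[
u=\sum_i\Tr[\tau L_i^2]=\sum_i\ip{L_i}{\cJ_\tau L_i}=f(\tau)=d\,\nu(\Sigma).
\]
Let $L=\sum_ig_iL_i$. Then $G=\cJ_\tau L$, and so $\tn G\ge\ip{\sgn L}{G}=\Tr[\tau|L|]$.

Let $\xi$ be the real random variable with $\E\varphi(\xi)=\E\Tr[\tau\varphi(L)]$ for all $\varphi$, that is, the outcome of measuring the observable $L$ on $\tau$. Then $\E\xi^2=u$, and $\E\xi^4\le3u^2$ by Lemma~\ref{lem:fourth}. By H\"older's inequality,
\[
(\E\tn G)^2\ge(\E|\xi|)^2\ge\frac{(\E\xi^2)^3}{\E\xi^4}\ge\frac u3.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:range}}
\begin{proof}
Let $\Psi$ be a rank-one projection and let $A=\Psi-\eye/d$. Then $\hs A^2=\tn A/2=1-1/d$. Let $V_1,\dots,V_{D-1}$ be an orthonormal basis of the orthogonal complement of $A$ in $\HO$. For a small $\eta>0$, put $\theta=\sqrt{\eta d^2/(d-1)}$ and define
\[
\cM_0=\Big\{\frac{\eye\pm V_i}{2(D-1)}\Big\}_{i,\pm},\qquad
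\cM_1=\{\eta\Psi,\ \eta(\eye-\Psi),\ (1-\eta)\eye\},\qquad
\cM_2=\Big\{\frac{\eye\pm\theta A}2\Big\}.
\]
By Definition~\ref{def:mic},
\[
\cH_{\cM_1}=\frac{\eta d}{d-1}\vout A=\frac{\theta^2}d\vout A=\cH_{\cM_2}.
\]
So $\fM_1=\{\cM_0,\cM_1\}$ and $\fM_2=\{\cM_0,\cM_2\}$ have the same MICs.

The state $\qmm+2\eps A$ is far. Under $\cM_0$ it has the same outcome law as $\qmm$. Under $\cM_1$ the two laws are within total variation distance $2\eta\eps$. Hence $n_R(\fM_1)\ge1/(6\eta\eps)$.

For $\fM_2$, write $\rho-\qmm=tA+B$ with $\ip AB=0$. If $\rho$ is far, then $\tn B\ge\eps/2$ or $\tn{tA}\ge\eps/2$. The outcome law of $\cM_0$ determines $B$ linearly, so the first case is detected with some number $n_0(d,\eps)$ of copies that does not depend on $\eta$. In the second case $|\Tr[A\rho]|=|t|\hs A^2\ge\eps/4$, which $\cM_2$ detects with $O(1/(\theta\eps)^2)=O(1/(\eta d\eps^2))$ copies. For small enough $\eta$ this term dominates $n_0$. Then $n_F(\fM_2)=O(1/(\eta d\eps^2))$, and the ratio of the two complexities is $\Omega(d\eps)$.
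\end{proof}

\end{document}
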